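# Quasi-symmetric generalized semi-inner products: a characterization and a uniformly convex counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the gauge and the norm of a Banach space can be chosen so that its generalized semi-inner product is quasi-symmetric, meaning that the Bregman distance of the regularizer is symmetric up to a constant. This is possible exactly when all products of slightly over-relaxed conditional expectations are uniformly bounded on vector-valued $L^p$. We deduce that it is possible in every UMD space. We then construct a uniformly convex and uniformly smooth space in which it is impossible. On that space, no coercive continuous convex regularizer has a Bregman distance that is symmetric, or satisfies the triangle inequality, up to a constant.

**Keywords:** Generalized semi-inner products; Bregman distances; Renorming; UMD spaces; Twisted sums; Regularized learning

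## 1. Introduction

Let $V$ be a real Banach space with a Gâteaux differentiable norm. Let $g$ be a strictly convex, continuously differentiable function on $[0,\infty)$ with $g(0)=g'(0)=0$. The *generalized semi-inner product* (g.s.i.p.) that Zhang and Zhang [26] attach to the regularizer $R=g(\|\cdot\|)$ is
$$[x,y]_\varphi=R'(y)(x),\qquad \varphi^{-1}(t)=tg'(t).$$
It is linear in $x$, positive on the diagonal, and obeys a Cauchy–Schwarz inequality. The choice $g(t)=t^2/2$ gives the semi-inner product $[\cdot,\cdot]$ of Lumer [16] and Giles [11], and $g(t)=t^p/p$ gives that of Nath [19]. These products were used in [25,26] to carry regularized learning from Hilbert spaces to Banach spaces.

The axiom given up on the way is symmetry. Its failure is measured by the *Bregman distance*
$$D_R(x,y):=R(x)-R(y)-R'(y)(x-y),$$
which is also the customary measure of error for convex regularization [6]. We call a continuous convex function $R$ *quasi-symmetric* on an open convex set if it is Gâteaux differentiable there and, for some $C\ge1$ and all $x,y$ in the set,
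$$D_R(x,y)\le C\,D_R(y,x). \tag{1.1}$$
For $R=\|\cdot\|^2/2$ and $\kappa=(C-1)/(C+1)$, this reads
$$\big|[x,y]-[y,x]\big|\le\kappa\big([x,x]+[y,y]-[x,y]-[y,x]\big).$$
Every semi-inner product satisfies the last inequality with $\kappa=1$, and only inner products satisfy it with $\kappa=0$. As we recall below, (1.1) is also equivalent to a triangle inequality for $D_R$ up to a constant, which is what allows an error to be split into parts.

The construction in [26] leaves $g$ free, and one may also pass to an equivalent norm. This paper asks when these two freedoms suffice to achieve (1.1).

The reciprocal of the best constant in (1.1) is the symmetry coefficient of Bauschke, Bolte and Teboulle [2]. Kindermann [15] gave sufficient conditions for (1.1) and proved it for the $p$-th powers of the $\ell^p$ and $L^p$ norms. Nilsson and Giselsson [20] studied the coefficient for homogeneous functions. In finite dimensions, closely related conditions occur as the engulfing property [10] and as Benoist's quasisymmetric convexity [4].

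For general superreflexive spaces, the theorems of Enflo [8], Pisier [21] and Xu and Roach [24] provide regularizers whose Bregman distance lies, on bounded sets, between two powers of $\|x-y\|$. The powers differ, so (1.1) does not follow. Superreflexivity is necessary for (1.1), and it is natural to expect that it is sufficient. Our main result is that it is not.

We first show in Section 2 that the existence question does not depend on $g$, nor even on the regularizer being a function of a norm. In Section 3 we prove that, for $1<p<\infty$, the following are equivalent:

(a) Some continuous convex function $R$ on $V$ is quasi-symmetric on a nonempty bounded sublevel set $\{R<c\}$.

(b) $V$ has an equivalent norm whose $p$-th power is quasi-symmetric on $V$.

(c) For some $\delta\in(0,1)$, all finite products of operators $(1+\delta)E-\delta I$, where the $E$ are conditional expectations, are uniformly bounded on $L^p(V)$.

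We call such a space *symmetrizable*. Using (c), we show that every UMD space is symmetrizable, by an arbitrarily small change of its norm.

In Section 4 we construct a uniformly convex and uniformly smooth space that is not symmetrizable. It is a twisted sum of two interpolation spaces, built around a sequence of random matrices. Section 5 gives the consequences for regularized learning.

All spaces are nonzero, and complex spaces are regarded as real ones.

## 2. Quasi-symmetric generalized semi-inner products

We begin with several forms of (1.1). Equivalences such as those among (i)–(iii) are familiar in finite dimensions [4,10]. Form (iv) is the one we shall exploit, since it is linear in $R$ and involves no derivative.

**Proposition 2.1.** *For a continuous convex function $R$ on $V$, the following are equivalent.*

(i) *$R$ is quasi-symmetric on $V$.*

(ii) *$R$ is Gâteaux differentiable and, for some $\delta\in(0,1)$,*
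$$D_R(x-\delta h,x)\le D_R(x+h,x),\qquad x,h\in V. \tag{2.1}$$

(iii) *$R$ is Gâteaux differentiable and, for some $C\ge1$,*
$$D_R(x,z)\le C\big(D_R(x,y)+D_R(y,z)\big),\qquad x,y,z\in V. \tag{2.2}$$

(iv) *For some $\delta\in(0,1)$, all $x\in V$, and all finitely valued random vectors $\xi$ of mean zero,*
$$\mathbb E R(x-\delta\xi)\le\mathbb E R(x+\xi). \tag{2.3}$$

*Conditions* (ii) *and* (iv) *hold for the same values of $\delta$, and persist when $\delta$ is decreased.*

**Proof.** For fixed $x,h$, put $r(t):=D_R(x+th,x)$. This function is convex, $r(0)=r'(0)=0$, and its Bregman distance is that of $R$ along the line.

Assume (i). From $D_r(0,1)\le CD_r(1,0)$ we get $r'(1)\le(C+1)r(1)$. Since $|r'(-\delta)|\ge r(-\delta)/\delta$,
$$\frac{r(-\delta)}{\delta}\le D_r(1,-\delta)\le CD_r(-\delta,1)\le C\big(r(-\delta)+2(C+1)r(1)\big).$$
Thus (2.1) holds with $\delta=1/(2C^2+3C)$. We note that (1.1) was used only on the segment from $x-\delta h$ to $x+h$.

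Assume (ii), and recall the identity
$$D_R(x,z)=D_R(x,y)+D_R(y,z)+\big(R'(y)-R'(z)\big)(x-y). \tag{2.4}$$
Apply it with $y-\delta(x-y)$ in place of $x$. The left side is nonnegative, so (2.1) gives
$$\delta\big(R'(y)-R'(z)\big)(x-y)\le D_R(x,y)+D_R(y,z).$$
Substituting this in (2.4) proves (2.2) with $C=1+1/\delta$.

Assume (iii) and let $t=1-1/(2C)$. We have $D_r(0,t)\le r'(t)\le2Cr(1)$ and $D_r(t,1)\le r'(1)/(2C)$. Hence
$$r'(1)-r(1)=D_r(0,1)\le2C^2r(1)+\tfrac12r'(1).$$
It follows that $D_r(0,1)\le(4C^2+1)D_r(1,0)$, which is (i).

Taking expectations in (2.1) gives (2.3). Conversely, assume (2.3) and put $f(t):=R(x+th)$. Let $\xi$ equal $sh$ with probability $\varepsilon$ and $-\varepsilon sh/(1-\varepsilon)$ otherwise. Letting $\varepsilon\to0$, we obtain at each point $t$ of differentiability of $f$ that
$$f(t-\delta s)-f(t)+\delta sf'(t)\le f(t+s)-f(t)-sf'(t).$$
As $t\downarrow0$, this gives the same inequality at $0$ with the right derivative. Dividing by $s$ and letting $s\downarrow0$ yields $f'_+(0)\le f'_-(0)$. So $R$ is Gâteaux differentiable, and $s=1$ gives (2.1).

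Finally, (2.1) persists for smaller $\delta$ because $r$ is nonincreasing on $(-\infty,0]$. □

Next we show that any regularizer may be replaced by any power of a norm.

**Theorem 2.2.** *If $V$ satisfies* (a), *then it has an equivalent norm $N$ such that $N^p$ is quasi-symmetric on $V$ for every $p\in(1,\infty)$.*

**Proof.** The function $R$ in (a) is bounded below. Choose $x_0$ with $c':=c-2R(x_0)+\inf R>0$. If
$$R(x_0+x)+R(x_0-x)-2R(x_0)<c',$$
then $R(x_0\pm x)<c$. We replace $R$ by a large multiple of the left side. We may thus assume that $R$ is even, that $R(0)=0$, and that (1.1) holds on a bounded set $\{R<c\}$ with $c>3^{C+1}$.

Let $N$ be the equivalent norm with unit ball $\{R\le1\}$. From $D_R(0,y)\le CD_R(y,0)$ we get $R'(y)(y)\le(C+1)R(y)$ on $\{R<c\}$. Integration along rays, together with convexity, gives
$$N(y)\le R(y)\le N(y)^{C+1},\qquad 1\le N(y)\le3. \tag{2.5}$$

Fix $x$ with $N(x)=1$. Every support functional of the unit ball at $x$ is a multiple of $R'(x)$. So $N$ has a Gâteaux derivative $\ell$ at $x$, and $\ker\ell=\ker R'(x)$. For $k\in\ker\ell$ put $e(k):=N(x+k)-1$. This function is nonnegative and convex, and it vanishes at $0$.

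For $N(k)\le2$, (2.5) shows that $D_R(x+k,x)=R(x+k)-1$ lies between $e(k)$ and $C_1e(k)$. The first step of the preceding proof therefore gives
$$e(-\delta k)\le C_1e(k),\qquad N(k)\le2. \tag{2.6}$$
Here and below, the constants depend only on $C$ and $p$.

Put $d(h):=D_{N^p}(x+h,x)=N(x+h)^p-1-p\ell(h)$. If $N(h)\le1/2$, write $h=ax+k$ with $k\in\ker\ell$. Then $|a|\le1/2$, $N(k)\le1$, and
$$d(h)=\big[(1+a)^p-1-pa\big]+(1+a)^p\Big[\Big(1+e\Big(\frac{k}{1+a}\Big)\Big)^p-1\Big].$$
This is comparable to $a^2+e(k/(1+a))$. By the same formula, $d(-\delta h/4)$ is at most a constant times $a^2+e(-\delta k/2)$. By (2.6),
$$e(-\delta k/2)\le C_1e(k/2)\le C_1e(k/(1+a)).$$
Hence $d(-\delta h/4)\le C_2d(h)$ whenever $N(h)\le 1/2$.

Choose $L\ge1$ so that $\frac12N(h)^p\le d(h)\le2N(h)^p$ for $N(h)\ge L$. For such $h$ we have $d(-h)\le4d(h)$. For $N(h)\le L$ we apply the previous estimate to $h/(2L)$. Since $d$ is nondecreasing on rays, both cases give
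$$d\big(-\delta h/(8L)\big)\le C_3d(h),\qquad C_3:=\max(C_2,4).$$
By convexity of $d$, the function $N^p$ satisfies (2.1) at $x$ with the constant $\delta/(8LC_3)$. Homogeneity extends this to all $x\ne0$, and the case $x=0$ is trivial. Proposition 2.1 completes the proof. □

**Corollary 2.3.** *A space satisfying* (a) *is superreflexive.*

**Proof.** Let $N^2$ satisfy (1.1), let $N(x)\le1=N(z)$, and put $r(t):=D_{N^2}(x+tz,x)$. Then $r(8)\ge49-1-16>1$. Since $tr'(t)\le(C+1)r(t)$, we get $r(t)\ge(t/8)^{C+1}$ for $0\le t\le8$. For these $t$,
$$N(x+tz)^2+N(x-tz)^2-2N(x)^2\ge(t/8)^{C+1}.$$
So $N$ is uniformly convex. □

## 3. A characterization of symmetrizable spaces

Let $E$ be the conditional expectation given by a partition of a finite probability space $\Omega$. We call
$$T=(1+\delta)E-\delta I=E-\delta(I-E)$$
its *$\delta$-relaxation*. Denote by $K_p(V,\delta)$ the supremum of $\|T_n\cdots T_1\|$ on $L^p(\Omega;V)$, taken over all $\Omega$, all $n$, and all $\delta$-relaxations $T_1,\dots,T_n$. The partitions need not be nested or independent.

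The next theorem follows the tradition of turning operator inequalities into norms; see [21] and the general duality in [7].

**Theorem 3.1.** *Let $1<p<\infty$, $0<\delta<1$ and $K\ge1$. Then $K_p(V,\delta)\le K$ if and only if there is a norm $N$ with $\|\cdot\|\le N\le K\|\cdot\|$ such that $R=N^p$ satisfies* (2.3).

**Proof.** Suppose that $N$ exists. Applying (2.3) on each cell shows that every $\delta$-relaxation is a contraction of $L^p(\Omega;(V,N))$. Hence $K_p(V,\delta)\le K$.

Conversely, suppose that $K_p(V,\delta)\le K$. In the space of finitely supported signed measures on $V$, let $\mathcal C$ be the convex cone generated by the measures
$$\operatorname{law}(x+\xi)-\operatorname{law}(x-\delta\xi),\qquad \operatorname{law}(x+\xi)-\operatorname{law}(x),$$
with $x,\xi$ as in (2.3). Define the sublinear functional
$$\Phi(\nu):=K^p\int\|x\|^p\,d\nu^+-\int\|x\|^p\,d\nu^-.$$
We claim that $\Phi\ge0$ on $\mathcal C$.

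Write a nonzero $\nu\in\mathcal C$ as $\mu_1-\mu_2$, where
$$\mu_1=\sum_ic_i\operatorname{law}(x_i+\xi_i),\qquad\mu_2=\sum_ic_i\operatorname{law}(x_i-\delta_i\xi_i),$$
with $c_i>0$ and $\delta_i\in\{0,\delta\}$. For $n\ge1$, the positive measures
$$\rho_k:=\Big(1-\frac kn\Big)\nu^++\frac kn\nu^-+\frac1n\mu_1,\qquad0\le k\le n,$$
have equal mass. On an interval whose length is this mass, take a step function $u_0$ with distribution $\rho_0$.

Suppose that a step function $u_k$ has distribution $\rho_k$, where $k<n$. Since $\rho_k\ge\mu_1/n$, there are disjoint finite unions of intervals $\Omega_i$, of measure $c_i/n$, on which $u_k$ has the conditional law of $x_i+\xi_i$. Take the $\Omega_i$ with $\delta_i=\delta$ as cells, partition the remainder into level sets of $u_k$, and apply the $\delta$-relaxation. Then treat the $\Omega_i$ with $\delta_i=0$ in the same way, using the conditional expectation. The resulting step function $u_{k+1}$ has distribution $\rho_k-\nu/n=\rho_{k+1}$.

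Only finitely many sets occur in this construction. Moreover, a conditional expectation is the limit of the powers $E+(-\delta)^j(I-E)$ of its relaxation. Therefore $\|u_n\|_p\le K\|u_0\|_p$. Letting $n\to\infty$ proves the claim.

By the claim, $\nu\mapsto\inf_{\gamma\in\mathcal C}\Phi(\nu+\gamma)$ is finite and sublinear. The Hahn–Banach theorem gives a linear functional below it. Evaluating that functional at point masses, we obtain a function $f$ on $V$ with
$$\|x\|^p\le f(x)\le K^p\|x\|^p,\qquad\int f\,d\gamma\ge0\quad(\gamma\in\mathcal C).$$
The set of all such $f$ is convex and compact for pointwise convergence. It is invariant under the commuting maps $f\mapsto|t|^{-p}f(t\,\cdot)$, $t\ne0$. By the Markov–Kakutani theorem these maps have a common fixed point in the set. That function is convex, even and $p$-homogeneous, so it is the $p$-th power of the required norm. □

Proposition 2.1 and Theorems 2.2 and 3.1 together give the characterization.

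**Theorem 3.2.** *For every $p\in(1,\infty)$, conditions* (a), (b) *and* (c) *are equivalent, where* (c) *means that $K_p(V,\delta)<\infty$ for some $\delta\in(0,1)$.*

By (c), symmetrizability passes to closed subspaces, quotients and duals.

Recall that $V$ is a *UMD space* if, for $1<p<\infty$, there is a constant $\beta_p$ such that
$$\Big\|\sum_k\pm d_k\Big\|_p\le\beta_p\Big\|\sum_kd_k\Big\|_p$$
for all finite $V$-valued martingale difference sequences and all signs. The next proof combines the forward–backward martingale method [17,18] with the decoupling argument for tangent sequences [12, Chapter 4].

**Theorem 3.3.** *If $V$ is a UMD space and $2\delta\beta_p^2<1$, then*
$$K_p(V,\delta)\le(1-2\delta\beta_p^2)^{-1}.$$
*Consequently, for every $\varepsilon>0$ there is a norm $N$ with $\|\cdot\|\le N\le(1+\varepsilon)\|\cdot\|$ such that $N^p$ is quasi-symmetric on $V$.*

**Proof.** Let $T_k$ be the relaxation of $E_k$ on $(\Omega,P)$, for $1\le k\le n$. Given $u_0$, put $u_k:=T_ku_{k-1}$ and $h_k:=(I-E_k)u_{k-1}$.

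Draw $\omega_0$ from $P$. At step $k$, let $S_k$ be the cell of the $k$-th partition containing $\omega_{k-1}$, and draw $\omega_k,\omega_k'$ independently from $P(\cdot\mid S_k)$. A possible outcome has probability
$$\prod_{k=0}^nP(\omega_k)\prod_{k=1}^n\frac{P(\omega_k')}{P(S_k)^2}.$$
This expression shows that the process has the same description backwards in time. That is, $\omega_n$ has law $P$, and, given $\omega_k$ and all variables of larger index, $\omega_{k-1}$ and $\omega'_k$ are independent with law $P(\cdot\mid S_k)$.

Set
$$B:=\sum_kh_k(\omega_{k-1}),\qquad M:=\sum_kh_k(\omega_k),\qquad M':=\sum_kh_k(\omega_k').$$
We have $u_{k-1}=E_ku_{k-1}+h_k$ and $u_k=E_ku_{k-1}-\delta h_k$, and $E_ku_{k-1}$ is constant on $S_k$. Telescoping gives
$$u_0(\omega_0)=u_n(\omega_n)+B+\delta M. \tag{3.1}$$

At step $k$, reveal first the unordered pair $\{\omega_k,\omega_k'\}$ and then its order. For this filtration, the vectors
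$$\tfrac12\big(h_k(\omega_k)+h_k(\omega_k')\big),\qquad\tfrac12\big(h_k(\omega_k)-h_k(\omega_k')\big),\qquad k=1,\dots,n,$$
form a martingale difference sequence. Its sum is $M$, and changing every second sign gives $M'$. Sign changes are reversible, so $\|M\|_p\le\beta_p\|M'\|_p$. The same argument backwards in time, with the pairs $\{\omega_{k-1},\omega_k'\}$, gives $\|M'\|_p\le\beta_p\|B\|_p$.

Put $s:=\|u_n(\omega_n)+B\|_p$. Since $\mathbb E(B\mid\omega_n)=0$, we have $\|u_n\|_p\le s$ and $\|B\|_p\le2s$. By (3.1),
$$s\le\|u_0\|_p+2\delta\beta_p^2s.$$
This proves the bound. The last assertion follows from Theorem 3.1 and Proposition 2.1. □

Stein's method of analytic families supplies further examples.

**Proposition 3.4.** *Let $V=[V_0,H]_\theta$ be a complex interpolation space, where $H$ is a Hilbert space and $0<\theta<1$. Then $K_2(V,\tan^2(\pi\theta/4))=1$.*

**Proof.** On the strip $0\le\operatorname{Re}z\le1$, the function $w(z)=-\tan^2(\pi z/4)$ has modulus at most $1$. On the imaginary axis it takes values in $[0,1]$. Hence $E+w(z)(I-E)$ is a contraction of $L^2(\Omega;V_0)$ when $\operatorname{Re}z=0$, and of $L^2(\Omega;H)$ when $\operatorname{Re}z=1$. Interpolating at $z=\theta$ proves the result. □

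## 4. A uniformly convex space that is not symmetrizable

The goal of this section is the following theorem.

**Theorem 4.1.** *There is a separable, uniformly convex and uniformly smooth Banach space $X$ on which no continuous convex function is quasi-symmetric on a nonempty bounded sublevel set.*

Products of relaxations acting on distinct independent coordinates cannot detect such a space. For small $\delta$, they are uniformly bounded in every space of nontrivial type, by Pisier's theorem [23]. We shall insert random permutations between the factors, and build $X$ around a matrix on which the resulting product is large.

We use three published results:

- A Banach space is superreflexive if a closed subspace and the corresponding quotient are superreflexive [9].
- The real interpolation space $(V_0,H)_{\theta,2}$ is superreflexive whenever $H$ is a Hilbert space and $0<\theta<1$ [3].
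- A superreflexive space has an equivalent norm that is both uniformly convex and uniformly smooth [8,1].

Let $A$ be a matrix indexed by a finite set $\mathcal I\times\mathcal I$, with entries in $[-1,1]$. We call $A$ *tame* if there are Euclidean norms $|\cdot|$ and $|\cdot|'$ on $\mathbb R^{\mathcal I}$ such that
$$|\lambda|\le\|\lambda\|_1,\qquad\|y\|_\infty\le|y|', \tag{4.1}$$
and such that the following holds for every integer $j\ge0$. Whenever $\|\lambda\|_1\le1$ and $|\lambda|\le4^{-j}$, there is a vector $y$ with
$$\|y\|_\infty\le2^{-j},\qquad|A\lambda-y|'\le16^j. \tag{4.2}$$

The first lemma constructs a twisted sum in the sense of [9,14]. Its cancellation argument is modelled on that for commutators in real interpolation [13].

**Lemma 4.2.** *For every sequence of tame matrices there is a separable superreflexive space $X$ such that each matrix $A$ of the sequence has a representation*
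$$A(\alpha,\beta)=v_\alpha(u_\beta),\qquad\|u_\beta\|_X\le1,\quad\|v_\alpha\|_{X^*}\le\sqrt2.$$

**Proof.** Fix one matrix $A$. For $j\ge0$ define the norms
$$a_j(\lambda):=\max\big(\|\lambda\|_1,4^j|\lambda|\big),\qquad b_j(y):=\max\big(2^j\|y\|_\infty,16^{-j}|y|'\big),$$
$$N_j(\lambda,y):=\max\big(a_j(\lambda),\,2^j\|y\|_\infty,\,16^{-j}|A\lambda-y|'\big).$$
They satisfy
$$N_j(0,y)=b_j(y),\qquad N_{j+1}\le4N_j,\qquad\min_yN_j(\lambda,y)=a_j(\lambda), \tag{4.3}$$
the last by (4.2). On $Z:=\mathbb R^{\mathcal I}\times\mathbb R^{\mathcal I}$ put
$$\|z\|_N:=\inf\Big\{\Big(\sum_{j\ge0}2^{-j}N_j(z_j)^2\Big)^{1/2}:z=\sum_jz_j\Big\},$$
where the sums are finite. Define $\|\cdot\|_a$ and $\|\cdot\|_b$ on $\mathbb R^{\mathcal I}$ in the same way from $(a_j)$ and $(b_j)$.

By the Cauchy–Schwarz inequality, both $|\lambda|$ and $\|y\|_\infty$ are at most $\sqrt2\|(\lambda,y)\|_N$. So $\|\cdot\|_N$ is a norm, and $v_\alpha(\lambda,y):=y(\alpha)$ has norm at most $\sqrt2$. If $e_\beta$ is a coordinate vector, then $u_\beta:=(e_\beta,Ae_\beta)$ satisfies $\|u_\beta\|_N\le N_0(u_\beta)=1$. Also $v_\alpha(u_\beta)=A(\alpha,\beta)$.

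Let $Z_0:=\{0\}\times\mathbb R^{\mathcal I}$. By (4.3), the quotient norm of $Z/Z_0$ is $\|\cdot\|_a$. We claim that, for an absolute constant $C_0$,
$$\|(0,y)\|_N\le\|y\|_b\le C_0\|(0,y)\|_N. \tag{4.4}$$
The first inequality is clear. For the second, let $(0,y)=\sum_j(\lambda_j,y_j)$, and put
$$c_j:=2^{-j/2}N_j(\lambda_j,y_j),\qquad\mu_j:=\sum_{i\le j}\lambda_i=-\sum_{i>j}\lambda_i.$$
The two expressions for $\mu_j$ give, respectively,
$$2^{-j/2}\|\mu_j\|_1\le\sum_{i\le j}2^{(i-j)/2}c_i,\qquad2^{3j/2}|\mu_j|\le\sum_{i>j}2^{3(j-i)/2}c_i.$$
By Young's inequality, the sequence $(2^{-j/2}a_j(\mu_j))$ has $\ell^2$ norm at most $4\|c\|_2$.

Choose $w_j$ with $N_j(\mu_j,w_j)=a_j(\mu_j)$. These vectors vanish for large $j$. With $\mu_{-1}=w_{-1}=0$, define $y_j'$ by
$$(0,y_j')=(\lambda_j,y_j)-(\mu_j,w_j)+(\mu_{j-1},w_{j-1}).$$
Then $\sum_jy_j'=y$. By (4.3), the sequence $(2^{-j/2}b_j(y_j'))$ has $\ell^2$ norm at most $21\|c\|_2$. This proves (4.4).

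Up to absolute constants, $\|\cdot\|_a$ and $\|\cdot\|_b$ are the norms of
$$\big(\ell^1(\mathcal I),(\mathbb R^{\mathcal I},|\cdot|)\big)_{1/4,2}\qquad\text{and}\qquad\big(\ell^\infty(\mathcal I),(\mathbb R^{\mathcal I},|\cdot|')\big)_{1/10,2}.$$
Indeed, they are given by the discrete $J$-method [5] with parameters $4^j$ and $32^{-j}$, respectively. By (4.1), terms of negative index can be absorbed into the term $j=0$.

Let $X$ be the $\ell^2$ sum of the spaces $Z$ belonging to the given matrices, and let $Y$ be the $\ell^2$ sum of their subspaces $Z_0$. The method $(\cdot,\cdot)_{\theta,2}$ commutes with $\ell^2$ sums. Thus each of $Y$ and $X/Y$ is isomorphic to a real interpolation space between a Banach space and a Hilbert space. Both are superreflexive, and hence so is $X$. □

We now produce the matrices. Let $\Gamma$ be a finite abelian group of order $q\ge2$. Put $m:=q^3$, and regard the elements of $\mathcal I:=\Gamma^m$ as words. We write $\beta_{<k}$, $\alpha_{>k}$ and so on for their prefixes and suffixes. Given maps $\sigma_k:\Gamma^{k-1}\times\Gamma^{m-k}\to\Gamma$, set
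$$\eta_k(\alpha,\beta):=\beta_k-\alpha_k-\sigma_k(\beta_{<k},\alpha_{>k}),\qquad1\le k\le m.$$
For fixed $\alpha$, the map $\beta\mapsto(\eta_1,\dots,\eta_m)$ is a bijection of $\Gamma^m$, since the letters of $\beta$ can be recovered successively.

**Lemma 4.3.** *Let $\psi:\Gamma\to[-1,1]$ have mean zero, and put*
$$A(\alpha,\beta):=\frac1m\sum_{k=1}^m\psi\big(\eta_k(\alpha,\beta)\big). \tag{4.5}$$
*The maps $\sigma_k$ can be chosen so that $A/(6\sqrt{\log q})$ is tame.*

**Proof.** For a word $t$ of length at most $m$, let $\lambda[t]$ be the sum of $\lambda(\beta)$ over all $\beta$ beginning with $t$. Define
$$|\lambda|^2:=\frac1m\sum_{k=1}^m\sum_{t\in\Gamma^k}\lambda[t]^2,$$
$$(|y|')^2:=\inf\Big\{\frac1m\sum_sc(s)^2:\ y(\alpha)=\frac1m\sum_{k=1}^mc(\alpha_{\ge k})\text{ for all }\alpha\Big\},$$
where $s$ ranges over the words of length $1,\dots,m$. These are Euclidean norms. They satisfy (4.1), the first because $|e_\beta|=1$ and the second by the Cauchy–Schwarz inequality.

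We have $A\lambda(\alpha)=\frac1m\sum_kc_\lambda(\alpha_{\ge k})$, where
$$c_\lambda(\alpha_{\ge k}):=\sum_{t\in\Gamma^{k-1}}\sum_{b\in\Gamma}\lambda[tb]\,\psi\big(b-\alpha_k-\sigma_k(t,\alpha_{>k})\big).$$
Note that $|c_\lambda|\le\|\lambda\|_1$. We also put
$$w(\lambda)^2:=\frac1m\sum_{k=1}^m\sum_{t\in\Gamma^{k-1}}\Big(\sum_{b\in\Gamma}\big|\lambda[tb]\big|\Big)^2.$$
By an *$M$-sample* we mean an average of $M$ vectors, each equal to $0$ or to some $\pm e_\beta$.

*Step 1: the choice of $\sigma$.* Let all values of all the $\sigma_k$ be independent and uniform on $\Gamma$. For a set $S$ of words, put
$$W_{\lambda,S}(\alpha):=\frac1m\sum_{k:\ \alpha_{>k}\notin S}c_\lambda(\alpha_{\ge k}).$$
For fixed $\lambda,S,\alpha$, this is a sum of independent centered variables indexed by the pairs $(k,t)$. The squares of their sup norms add up to at most $w(\lambda)^2/m$. With $L:=\sqrt{6\log q}$, Hoeffding's inequality gives
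$$\mathbb P\big(|W_{\lambda,S}(\alpha)|>Lw(\lambda)\big)\le2q^{-3m}.$$

Given words $\alpha^1,\dots,\alpha^M\in\mathcal I$, let $S_0:=\varnothing$ and
$$S_i:=\{\alpha^{i'}_{>k}:1\le i'\le i,\ 1\le k\le m\}.$$
The variable $W_{\lambda,S_{i-1}}(\alpha^i)$ involves only values $\sigma_k(t,s)$ with $s\in S_i\setminus S_{i-1}$. These $M$ variables are therefore independent. Hence the event
$$|W_{\lambda,S_{i-1}}(\alpha^i)|>Lw(\lambda)\quad\text{for all }i=1,\dots,M \tag{4.6}$$
has probability at most $(2q^{-3m})^M$.

There are at most $(3q^m)^M$ different $M$-samples, and there are $q^{mM}$ sequences of $M$ words. Since $\sum_{M\ge1}(6q^{-m})^M<1$, we may fix $\sigma$ so that (4.6) fails for every $M$, every $M$-sample and every sequence.

Given an $M$-sample $\lambda$, select words satisfying the inequality in (4.6) one at a time, for as long as possible. The selection stops before $M$ words have been chosen. We obtain a set $S$, closed under taking suffixes, such that
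$$\#S\le Mm,\qquad\|W_{\lambda,S}\|_\infty\le Lw(\lambda). \tag{4.7}$$

*Step 2: decomposition for samples.* Let $\varepsilon:=4^{-j}$ and $M:=\varepsilon^{-2}$. We claim that every $M$-sample $\lambda$ admits a vector $y(\lambda)$ with
$$\|y(\lambda)\|_\infty\le L\Big(\frac{|\lambda|^2}{\varepsilon}+\varepsilon\Big)^{1/2}+\varepsilon,\qquad|A\lambda-y(\lambda)|'\le\varepsilon^{-2}. \tag{4.8}$$

Suppose first that $\varepsilon\le1/q$. The Cauchy–Schwarz inequality gives $w(\lambda)^2\le q|\lambda|^2\le|\lambda|^2/\varepsilon$. Take $y(\lambda):=W_{\lambda,S}$. Then $A\lambda-y(\lambda)$ is represented by at most $q\,\#S$ coefficients $c_\lambda(s)$, each of modulus at most $1$. Therefore
$$|A\lambda-y(\lambda)|'\le\sqrt{qM}\le\varepsilon^{-2},$$
and (4.7) gives the other inequality in (4.8).

Suppose next that $\varepsilon>1/q$. The support of $\lambda$ has at most $M$ words, so its tree of prefixes branches at fewer than $M$ levels. At any other level, each prefix $t$ has at most one continuation $b$ with $\lambda[tb]\ne0$. A branching level contributes at most $1/m$ to $w(\lambda)^2$. As $m=q^3$,
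$$w(\lambda)^2\le|\lambda|^2+M/m\le|\lambda|^2+\varepsilon.$$
Now take
$$y(\lambda)(\alpha):=\frac1m\sum_{k:\ \alpha_{\ge k}\notin S}c_\lambda(\alpha_{\ge k}).$$
Because $S$ is closed under taking suffixes, this sum differs from $W_{\lambda,S}(\alpha)$ in at most one term. That term has modulus at most $1/m\le\varepsilon$. Moreover, $A\lambda-y(\lambda)$ is represented by at most $\#S$ coefficients, so $|A\lambda-y(\lambda)|'\le\sqrt M$. This proves (4.8).

*Step 3: general vectors.* We use Maurey's sampling argument. Let $\|\lambda\|_1\le1$ and $|\lambda|\le\varepsilon$. Consider the random vector that equals $\operatorname{sign}(\lambda(\beta))e_\beta$ with probability $|\lambda(\beta)|$, and $0$ with the remaining probability. The average $\lambda'$ of $M$ independent copies is an $M$-sample, and
$$\mathbb E\lambda'=\lambda,\qquad\mathbb E|\lambda'|^2\le|\lambda|^2+1/M\le2\varepsilon^2.$$
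By (4.8) and Jensen's inequality, $y:=\mathbb Ey(\lambda')$ satisfies
$$\|y\|_\infty\le L\sqrt{3\varepsilon}+\varepsilon\le6\sqrt{\log q}\;2^{-j},\qquad|A\lambda-y|'\le16^j.$$
Dividing by $6\sqrt{\log q}\ge1$ gives (4.2). □

**Proof of Theorem 4.1.** For $n\ge2$, put $\delta:=1/n$ and define a function $\tau_1$ on the cyclic group $\mathbb Z_{4n}$ by
$$\tau_1(a):=\frac{1+\delta}{4n}-\delta\,\mathbf 1_{\{a=0\}}.$$
Convolution with $\tau_1$ is the $\delta$-relaxation of the expectation on $\mathbb Z_{4n}$. Since $\sum\tau_1=1$ and $\tau_1(0)\le-\delta/2$, we have $\|\tau_1\|_1\ge1+\delta$.

Let $\Gamma:=(\mathbb Z_{4n})^{n^2}$, and let $\tau$ be the $n^2$-fold tensor power of $\tau_1$. Then
$$\sum_{\gamma\in\Gamma}\tau(\gamma)=1,\qquad\|\tau\|_1\ge2^n,\qquad\log q=n^2\log(4n).$$
Let $\psi$ be half the difference between $\operatorname{sign}\tau$ and its mean over $\Gamma$. Then $|\psi|\le1$, $\psi$ has mean zero, and
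$$\sum_\gamma\tau(\gamma)\psi(\gamma)\ge\frac{2^n-1}{2}. \tag{4.9}$$

Apply Lemma 4.3 for every $n$, and then Lemma 4.2. We obtain one separable superreflexive space $X$ with the following property. For each $n$, the matrix (4.5) satisfies
$$A(\alpha,\beta)=6n\sqrt{\log(4n)}\;v_\alpha(u_\beta),\qquad\|u_\beta\|\le1,\quad\|v_\alpha\|\le\sqrt2.$$

Give $\Gamma^m$ the uniform probability, and define operators on $X$-valued functions by
$$(F_kf)(\omega):=\sum_{\gamma\in\Gamma}\tau(\gamma)\,f\big(\omega_{<k},\ \omega_k+\sigma_k(\omega_{<k},\omega_{>k})+\gamma,\ \omega_{>k}\big).$$
Each $F_k$ is a product of $n^2$ $\delta$-relaxations, one for each coordinate of the $k$-th letter, followed by composition with a permutation of $\Gamma^m$. Put $F:=F_1\cdots F_m$ and $u(\beta):=u_\beta$. Expanding the product gives
$$(Fu)(\alpha)=\sum_\beta\prod_{k=1}^m\tau\big(\eta_k(\alpha,\beta)\big)\,u_\beta.$$
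We apply $v_\alpha$ and change variables from $\beta$ to $\eta$. Since $\sum\tau=1$,
$$6n\sqrt{\log(4n)}\;v_\alpha\big((Fu)(\alpha)\big)=\sum_{\eta\in\Gamma^m}\prod_{k=1}^m\tau(\eta_k)\cdot\frac1m\sum_{i=1}^m\psi(\eta_i)=\sum_\gamma\tau(\gamma)\psi(\gamma).$$
By (4.9), for every $\alpha$,
$$\|(Fu)(\alpha)\|\ge\frac{2^n-1}{12\sqrt2\,n\sqrt{\log(4n)}}. \tag{4.10}$$

Suppose that $X$ satisfies (a). By Theorem 2.2 and Proposition 2.1, it has an equivalent norm $N$ such that $N^2$ satisfies (2.3) with $\delta=1/n$ for all large $n$. For these $n$, the operator $F$ is a contraction of $L^2(\Gamma^m;(X,N))$. This contradicts (4.10), whose right side tends to infinity while $\|u_\beta\|\le1$.

Thus $X$ fails (a). Giving it an equivalent uniformly convex and uniformly smooth norm completes the proof. □

By Theorem 3.3, $X$ is not a UMD space. By Proposition 3.4, it is not isomorphic to a subspace of a quotient of any space $[V_0,H]_\theta$, in contrast with superreflexive lattices [22]. The results so far are collected below.

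| Class of spaces | Symmetrizable |
|---|---|
| UMD spaces | Always, by an arbitrarily small change of norm |
| Subspaces of quotients of $[V_0,H]_\theta$ | Always |
| Superreflexive spaces | Not always |
| Spaces that are not superreflexive | Never |

## 5. Applications to regularized learning in Banach spaces

Let $V$ be symmetrizable, for instance a UMD space, and fix $1<p<\infty$. Give $V$ the norm of Theorem 2.2. Then $R=\|\cdot\|^p/p$ satisfies (1.1) with some constant $C$. This norm is smooth and uniformly convex, so $J_\varphi=R'$ is a bijection from $V$ onto $V^*$.

Let $\mathcal L:V\to L^2_\mu$ be a bounded sampling operator. As in [26], the samples may be finite or infinite in number. Given data $\rho\in L^2_\mu$ and $\lambda>0$, let $f_0$ minimize
$$\|\mathcal Lf-\rho\|_{L^2_\mu}^2+\lambda R(f).$$
For $w\in L^2_\mu$, write $f[w]:=J_\varphi^{-1}(\mathcal L^*w)$. The characterization equation [26, Theorem 4.4] says that
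$$f_0=f[w_0],\qquad w_0=\frac2\lambda(\rho-\mathcal Lf_0).$$

The following oracle inequality compares $f_0$ with every function of this form. The computation is of a standard kind (compare [6,15]). What Section 3 adds is that the required symmetry can be arranged in every UMD space.

**Proposition 5.1.** *For every target $h\in V$,*
$$D_R(f_0,h)\le\inf_{w\in L^2_\mu}\Big\{C^2D_R(f[w],h)+\frac{C}{2\lambda}\Big\|\rho-\mathcal Lh-\frac\lambda2w\Big\|_{L^2_\mu}^2\Big\}.$$

**Proof.** Put $e:=\rho-\mathcal Lh$, so that $\mathcal L(h-f_0)=\frac\lambda2w_0-e$. By (2.4) and completion of the square,
$$D_R(h,f[w])-D_R(h,f_0)\ge\Big\langle w_0-w,\frac\lambda2w_0-e\Big\rangle\ge-\frac1{2\lambda}\Big\|e-\frac\lambda2w\Big\|^2_{L^2_\mu}.$$
Two applications of (1.1) give the result. □

Inequality (2.2) also bounds $D_R(f_0,h)$ by a constant times $D_R(f_0,f_1)+D_R(f_1,h)$, for any intermediate function $f_1$. When $f_1$ is the minimizer for noiseless and complete data, this is the usual splitting into sample error and approximation error.

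Theorem 4.1 marks the limit of this approach. Its space $X$ is an $\ell^2$ sum of finite-dimensional coordinate spaces, equivalently renormed. It is therefore a space of functions on a countable set with continuous point evaluations, and it meets all the convexity and smoothness assumptions of [25,26]. Nevertheless, by Proposition 2.1, no coercive, continuous, Gâteaux differentiable convex regularizer on $X$ satisfies (1.1) or (2.2), whatever the constant.

## References

[1] E. Asplund, Averaged norms, Israel J. Math. 5 (1967) 227–233.

[2] H.H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, Math. Oper. Res. 42 (2017) 330–348.

[3] B. Beauzamy, Espaces d'interpolation réels: topologie et géométrie, Lecture Notes in Math., vol. 666, Springer, 1978.

[4] Y. Benoist, Convexes hyperboliques et fonctions quasisymétriques, Publ. Math. IHÉS 97 (2003) 181–237.

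[5] J. Bergh, J. Löfström, Interpolation Spaces: An Introduction, Springer, 1976.

[6] M. Burger, S. Osher, Convergence rates of convex variational regularization, Inverse Problems 20 (2004) 1411–1421.

[7] M. de la Salle, A duality operators/Banach spaces, arXiv:2101.07666.

[8] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, Israel J. Math. 13 (1972) 281–288.

[9] P. Enflo, J. Lindenstrauss, G. Pisier, On the "three space problem", Math. Scand. 36 (1975) 199–210.

[10] L. Forzani, D. Maldonado, Properties of the solutions to the Monge–Ampère equation, Nonlinear Anal. 57 (2004) 815–829.

[11] J.R. Giles, Classes of semi-inner-product spaces, Trans. Amer. Math. Soc. 129 (1967) 436–446.

[12] T. Hytönen, J. van Neerven, M. Veraar, L. Weis, Analysis in Banach Spaces, vol. I, Springer, 2016.

[13] B. Jawerth, R. Rochberg, G. Weiss, Commutator and other second order estimates in real interpolation theory, Ark. Mat. 24 (1986) 191–219.

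[14] N.J. Kalton, N.T. Peck, Twisted sums of sequence spaces and the three space problem, Trans. Amer. Math. Soc. 255 (1979) 1–30.

[15] S. Kindermann, A note on the approximate symmetry of Bregman distances, arXiv:1808.06790.

[16] G. Lumer, Semi-inner-product spaces, Trans. Amer. Math. Soc. 100 (1961) 29–43.

[17] T.J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque 157–158 (1988) 249–271.

[18] A. Naor, Y. Peres, O. Schramm, S. Sheffield, Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces, Duke Math. J. 134 (2006) 165–197.

[19] B. Nath, On a generalization of semi-inner product spaces, Math. J. Okayama Univ. 15 (1971/1972) 1–6.

[20] M. Nilsson, P. Giselsson, The symmetry coefficient of positively homogeneous functions, arXiv:2504.18296.

[21] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326–350.

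[22] G. Pisier, Some applications of the complex interpolation method to Banach lattices, J. Anal. Math. 35 (1979) 264–281.

[23] G. Pisier, Holomorphic semi-groups and the geometry of Banach spaces, Ann. of Math. 115 (1982) 375–392.

[24] Z.-B. Xu, G.F. Roach, Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces, J. Math. Anal. Appl. 157 (1991) 189–210.

[25] H. Zhang, Y. Xu, J. Zhang, Reproducing kernel Banach spaces for machine learning, J. Mach. Learn. Res. 10 (2009) 2741–2775.

[26] H. Zhang, J. Zhang, Generalized semi-inner products with applications to regularized learning, J. Math. Anal. Appl. 372 (2010) 181–196.
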